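# WELL-POSEDNESS OF PARAMETRIC QUASIEQUILIBRIA BY ONE PASSAGE TO THE LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Khanh and Van proved that a solvable parametric quasiequilibrium problem on a compact space is well-posed if its first constraint map is closed, its second is lower semicontinuous, and its bifunction is upper 0-level closed with respect to the identity, all notions being sequential. We prove this theorem under the same hypotheses by a single passage to the limit, with no auxiliary result. On complete metric spaces, adding the pigeonhole principle gives their criterion in terms of measures of noncompactness, now for any metric parameter space and with assumptions only at the reference parameter. Their results on quasioptimization and on equilibrium constraints follow in the same way. For equilibrium constraints on a compact decision space, the parameters are required to converge or to range over a compact space.

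**Keywords.** Quasiequilibria, quasioptimization, equilibrium constraints, well-posedness, level closedness, pseudocontinuity, measures of noncompactness

**Mathematics Subject Classifications** 49K40, 90C31.

## 1 Introduction.

Well-posedness goes back to Hadamard [10], who asked for continuous dependence on the data, and to Tikhonov [15], who asked for convergence of minimizing sequences. Furi and Vignoli [9] introduced metric criteria for the latter property, and Zolezzi [16] combined the two requirements for parametric problems. These notions have been studied for discontinuous optimization in [14], for scalar and vector equilibria in [1, 5, 8], and for split equilibria in [6, 7].

Anh, Khanh and Van [2] treated quasiequilibrium problems with level closedness in place of semicontinuity. (See also their articles [3, 4]. Our theorem numbers and comments refer to the manuscript [2].) Their main result is Theorem 3.1, from which they deduce theorems for three further problems. Its proof shows that the approximate solution map is upper semicontinuous, shows that the solution set is compact, and then quotes a characterization of compact-valued upper semicontinuous maps. Its noncompact counterpart, Theorem 3.3, is proved through closedness of the approximate solution sets, Kuratowski's intersection theorem [11] and the Hausdorff metric. That scheme is still used in [6, Theorem 7] and [7, Theorem 3.10].

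We show that all of these intermediate steps can be omitted. It is enough to check once that a limit of approximate solutions is a solution, and then to extract a convergent subsequence. The ingredients are not new. The limit computation occurs inside the proofs of [2], and direct arguments of this type are familiar, see e.g. [7, Theorem 3.6]. Our metric extraction is the textbook argument on total boundedness. It underlies Kuratowski's theorem and is also used for the $\omega$-limit compact semigroups of attractor theory [12]. The contribution here is that these two steps suffice.

The problems are stated below, and section 2 recalls the continuity notions. Section 3 proves the main theorem and its two metric companions. Sections 4 and 5 are not needed for that, and carry the argument over to the other problems of [2].

Let $X$ and $\Lambda$ be Hausdorff spaces, $f:X\times X\times\Lambda\to R$ and $K_1,K_2:X\times\Lambda\to2^X$. The parametric quasiequilibrium problem (QEP) is the family

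$$(\mathrm{QEP}_\lambda)\qquad\text{find } x\in K_1(x,\lambda)\text{ with } f(x,y,\lambda)\ge0\text{ for all } y\in K_2(x,\lambda).$$

For $\varepsilon\ge0$ put

$$\widetilde S(\lambda,\varepsilon)=\{x\in K_1(x,\lambda)\mid f(x,y,\lambda)+\varepsilon\ge0,\ \forall y\in K_2(x,\lambda)\}.$$

The solution set is $S(\lambda)=\widetilde S(\lambda,0)$.

For $g:X\times\Lambda\to(-\infty,+\infty]$ and $K:X\times\Lambda\to2^X$, let $m(x,\lambda)=\inf\{g(y,\lambda)\mid y\in K(x,\lambda)\}$. The quasioptimization problem (QOP) is the family

$$(\mathrm{QOP}_\lambda)\qquad\text{find } x\in K(x,\lambda)\text{ with } g(x,\lambda)=m(x,\lambda).$$

For this problem $\widetilde S(\lambda,\varepsilon)=\{x\in K(x,\lambda)\mid g(x,\lambda)\le m(x,\lambda)+\varepsilon\}$, and again $S(\lambda)=\widetilde S(\lambda,0)$.

Finally, let $G\subseteq X\times\Lambda$ consist of the pairs $(x,\lambda)$ such that $x$ solves $(\mathrm{QEP}_\lambda)$, and let $F:(X\times\Lambda)^2\to R$. The problems with equilibrium constraints are

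$$(\mathrm{EPEC})\qquad\text{find } z\in G\text{ with } F(z,w)\ge0\text{ for all } w\in G,$$

$$(\mathrm{OPEC})\qquad\text{minimize } g(z)\text{ over } z\in G.$$

With $\widetilde S$ taken from (QEP), their approximate solution sets are

$$\Gamma(\zeta,\varepsilon)=\{z=(x,\lambda)\mid x\in\widetilde S(\lambda,\zeta),\ F(z,w)+\varepsilon\ge0,\ \forall w\in G\},$$

$$M(\zeta,\varepsilon)=\{z=(x,\lambda)\mid x\in\widetilde S(\lambda,\zeta),\ g(z)\le\inf\nolimits_G g+\varepsilon\}.$$

**Definition 1.1** A sequence $\{x_n\}$ is *approximating* for (QEP) or (QOP) at $\bar\lambda$ if $x_n\in\widetilde S(\lambda_n,\varepsilon_n)$ for some $\lambda_n\to\bar\lambda$ and $\varepsilon_n\to0^+$. A sequence $\{z_n\}$ is *approximating* for (EPEC), respectively (OPEC), if $z_n\in\Gamma(\varepsilon_n,\varepsilon_n)$, respectively $z_n\in M(\varepsilon_n,\varepsilon_n)$, for some $\varepsilon_n\to0^+$.

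Subsequences of approximating sequences are clearly approximating.

**Definition 1.2** A problem is *well-posed* if it has a solution and each approximating sequence has a subsequence converging to a solution. It is *uniquely well-posed* if it has exactly one solution and each approximating sequence converges to it. For (QEP) and (QOP) at $\bar\lambda$, a solution means a point of $S(\bar\lambda)$.

We keep the two standing conventions of [2]: *the problem under consideration has a solution, and topological properties are understood sequentially.* In particular, a space is compact if every sequence in it has a convergent subsequence.

## 2 Level closedness and pseudocontinuity.

A property holds *in* a set if it holds at each point of that set. A multimap $Q$ is *closed* at $p$ if $p_n\to p$, $y_n\in Q(p_n)$ and $y_n\to y$ imply $y\in Q(p)$. It is *lower semicontinuous* (lsc) at $p$ if, whenever $p_n\to p$ and $y\in Q(p)$, there are $y_n\in Q(p_n)$, for large $n$, with $y_n\to y$.

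**Definition 2.1** [2] Let $h$ be a real function on a topological space.

(i) $h$ is *upper $b$-level closed* at $p$ if $p_n\to p$ and $h(p_n)\ge b$ for all $n$ imply $h(p)\ge b$.

(ii) $h$ is *upper 0-level closed with respect to (wrt)* id at $(p,0)$ if $p_n\to p$, $0\le\varepsilon_n\to0$ and $h(p_n)+\varepsilon_n\ge0$ for all $n$ imply $h(p)\ge0$.

Finitely many terms can be discarded, so "for all $n$" may be read as "for large $n$".

**Remark 2.1** If (i) holds for every $b<0$, then (ii) holds. Indeed, for sequences as in (ii) and any $b<0$, we have $h(p_n)\ge-\varepsilon_n\ge b$ for large $n$. So $h(p)\ge b$ for every $b<0$.

The next notion is used only in sections 4 and 5.

**Definition 2.2** [13, 14] A function $h$ with values in $(-\infty,+\infty]$ is *lower pseudocontinuous* at $p$ if $h(q)<h(p)$ and $p_n\to p$ imply $h(q)<\liminf h(p_n)$. It is *upper pseudocontinuous* at $p$ if $h(q)>h(p)$ and $p_n\to p$ imply $h(q)>\limsup h(p_n)$. It is *pseudocontinuous* at $p$ if both properties hold.

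Lower (upper) semicontinuity implies lower (upper) pseudocontinuity.

## 3 Quasiequilibrium problem (QEP).

The hypotheses of [2, Theorem 3.1] are compactness of $X$ and the following two conditions.

(H1) $K_1$ is closed and $K_2$ is lsc in $X\times\{\bar\lambda\}$.

(H2) $f$ is upper 0-level closed wrt id in $K_1(X,\bar\lambda)\times K_2(X,\bar\lambda)\times\{\bar\lambda\}\times\{0\}$.

Part (ii) below is that theorem.

**Theorem 3.1** *Assume* (H1) *and* (H2).

(i) *The limit of any convergent approximating sequence at $\bar\lambda$ belongs to $S(\bar\lambda)$.*

(ii) *If $X$ is compact, then* (QEP) *is well-posed at $\bar\lambda$. If in addition $S(\bar\lambda)$ is a singleton, it is uniquely well-posed at $\bar\lambda$.*

*Proof.* (i) Let $x_n\in\widetilde S(\lambda_n,\varepsilon_n)$ and $(x_n,\lambda_n,\varepsilon_n)\to(x,\bar\lambda,0)$. Since $K_1$ is closed, $x\in K_1(x,\bar\lambda)$. Given $y\in K_2(x,\bar\lambda)$, lower semicontinuity provides $y_n\in K_2(x_n,\lambda_n)$ with $y_n\to y$. Then $f(x_n,y_n,\lambda_n)+\varepsilon_n\ge0$, so $f(x,y,\bar\lambda)\ge0$ by (H2). Thus $x\in S(\bar\lambda)$.

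(ii) An approximating sequence has a convergent subsequence by compactness, and the limit is a solution by (i). If $S(\bar\lambda)=\{\bar x\}$, this shows that every subsequence has a further subsequence converging to $\bar x$. Hence the whole sequence converges to $\bar x$. □

**Remark 3.1** The proof uses each of the four hypotheses once, and Examples 3.1–3.4 of [2] show that none can be deleted. The sequential meaning of compactness is forced: for $K_1=K_2\equiv X$ and $f\equiv0$, well-posedness says exactly that $X$ is sequentially compact.

For the rest of this section $X$ and $\Lambda$ are metric spaces, and $B(\cdot,r)$ is a closed ball of radius $r$. For $\zeta,\varepsilon,t>0$ put

$$\Pi(\bar\lambda,\zeta,\varepsilon)=\bigcup_{\lambda\in B(\bar\lambda,\zeta)}\widetilde S(\lambda,\varepsilon),\qquad A(t)=\Pi(\bar\lambda,t,t).$$

These sets have the following property.

(A) *The sets $A(t)$ increase with $t$ and contain all solutions. A sequence $\{x_n\}$ is approximating if and only if $x_n\in A(t_n)$ for some $t_n\to0^+$.*

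For "only if", take $t_n=\varepsilon_n+d(\lambda_n,\bar\lambda)$. For "if", choose $\lambda_n\in B(\bar\lambda,t_n)$ with $x_n\in\widetilde S(\lambda_n,t_n)$. Since $\Pi(\bar\lambda,\zeta,\varepsilon)\subseteq A(\max\{\zeta,\varepsilon\})$, the limits in the next two theorems may be taken along $\zeta=\varepsilon=t$.

**Theorem 3.2** (QEP) *is uniquely well-posed at $\bar\lambda$ if and only if $\operatorname{diam}\Pi(\bar\lambda,\zeta,\varepsilon)\to0$ as $(\zeta,\varepsilon)\to(0^+,0^+)$.*

*Proof.* We argue as in [7, Theorem 3.3]. Fix a solution $\bar x$. If $\operatorname{diam}A(t)\to0$, then by (A) there is no other solution, and each approximating sequence satisfies $d(x_n,\bar x)\le\operatorname{diam}A(t_n)\to0$. Otherwise there is $r>0$ with $\operatorname{diam}A(t)>2r$ for all $t$. Points $x_n\in A(1/n)$ with $d(x_n,\bar x)>r$ then form an approximating sequence that does not converge to $\bar x$. □

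The Kuratowski measure $\mu(E)$ is the infimum of the $r>0$ such that finitely many sets of diameter at most $r$ cover $E$. The Hausdorff measure $\eta(E)$ is defined in the same way with balls of radius $r$. Let $\gamma$ denote either measure. As $\eta\le\mu\le2\eta$ and $A(t)$ increases with $t$, the condition $\gamma(A(t))\to0$ is equivalent to the following.

(B) *For every $r>0$, some $A(t)$ is covered by finitely many balls of radius $r$.*

**Theorem 3.3**

(i) *If* (QEP) *is well-posed at $\bar\lambda$, then $\gamma(\Pi(\bar\lambda,\zeta,\varepsilon))\to0$ as $(\zeta,\varepsilon)\to(0^+,0^+)$.*

(ii) *The converse holds if $X$ is complete and* (H1) *and* (H2) *are satisfied.*

*Proof.* (i) Suppose (B) fails for some $r$. Choose successively $x_n\in A(1/n)$ outside $\bigcup_{k<n}B(x_k,r)$. This sequence is approximating by (A). Its terms are more than $r$ apart, so no subsequence converges.

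(ii) Let $\{x_n\}$ be approximating. By (A), each $A(t)$ contains all but finitely many terms. So by (B), for each $k$, finitely many balls of radius $1/k$ cover the sequence. The pigeonhole principle gives infinite index sets $N_1\supseteq N_2\supseteq\cdots$ such that the terms indexed by $N_k$ lie in one ball of radius $1/k$. Take $n_1<n_2<\cdots$ with $n_k\in N_k$. Then $\{x_{n_k}\}$ is Cauchy, hence convergent, and its limit is a solution by Theorem 3.1(i). □

**Remark 3.2** Theorems 3.2 and 3.3 contain the theorems of [2] with the same numbers. In [2, Theorem 3.3(ii)], $\Lambda$ is compact or finite dimensional, (H1) is imposed at every parameter, and $f$ is upper $b$-level closed in $K_1(X,\Lambda)\times K_2(X,\Lambda)\times\Lambda$ for all $b<0$. The last condition implies (H2) by Remark 2.1.

Under the hypotheses of Theorem 3.3(ii), solvability can be replaced by nonemptiness of all $A(t)$, because the proof then produces a solution from any $x_n\in A(1/n)$. This applies in particular when $\operatorname{diam}A(t)\to0$.

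The restriction on $\Lambda$ serves in [2] to make the sets $\Pi$ closed. Theorem 3.3 also covers problems where they are not.

**Example 3.1** Let $X=R$, $\Lambda=\ell^2$ and $\bar\lambda=0$. For $\lambda=(a_k)$ put $h(\lambda)=\sum_{k\ge1}(1-1/k)a_k^2$, and let $K_1(x,\lambda)=[-1,h(\lambda)]$, $K_2\equiv R$ and $f\equiv0$. Since $h$ is continuous, (H1) holds, and (H2) is trivial. On $B(0,\zeta)$ the supremum of $h$ is $\zeta^2$ and is not attained. Hence $\Pi(0,\zeta,\varepsilon)=[-1,\zeta^2)$ is never closed. Its measure of noncompactness is zero, so Theorem 3.3 gives well-posedness at $0$.

**Remark 3.3** Once subsequences of approximating sequences are known to be approximating, the form of (QEP) matters only through (A) and the property

(L) *limits of approximating sequences are solutions.*

The proofs of Theorems 3.2 and 3.3(i) use only (A). That of Theorem 3.1(ii) uses (L) and compactness, and that of Theorem 3.3(ii) uses (L), (A) and completeness. In the metric setting (A) holds for (QOP) with the same definition of $\Pi$. It holds for (EPEC) and (OPEC) with $A(t)=\Gamma(t,t)$ and $A(t)=M(t,t)$ in the space $X\times\Lambda$. So Theorems 3.2 and 3.3(i) are valid for all four problems, and only (L) remains to be checked.

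## 4 Quasioptimization problem (QOP).

**Theorem 4.1** *Let $K$ be closed in $X\times\{\bar\lambda\}$, and assume one of the following:*

(a) *$K$ is lsc in $X\times\{\bar\lambda\}$ and $g$ is pseudocontinuous in $K(X,\bar\lambda)\times\{\bar\lambda\}$;*

(b) *$g$ is lower pseudocontinuous and $m$ is upper semicontinuous in $K(X,\bar\lambda)\times\{\bar\lambda\}$.*

*Suppose also that $X$ is compact, or that $X$ is a complete metric space, $\Lambda$ is a metric space and $\gamma(\Pi(\bar\lambda,\zeta,\varepsilon))\to0$ as $(\zeta,\varepsilon)\to(0^+,0^+)$. Then* (QOP) *is well-posed at $\bar\lambda$, and uniquely so if $S(\bar\lambda)$ is a singleton.*

*Proof.* By Remark 3.3 it suffices to prove (L). Let $x_n\in\widetilde S(\lambda_n,\varepsilon_n)$, $\varepsilon_n\to0^+$ and $p_n=(x_n,\lambda_n)\to p=(x,\bar\lambda)$. Closedness gives $x\in K(p)$. Suppose that $g(q)<g(p)$ for some $q=(y,\bar\lambda)$ with $y\in K(p)$. Put $\alpha=\liminf g(p_n)$. Lower pseudocontinuity gives $g(q)<\alpha$.

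In case (b) we have $\alpha\le\limsup m(p_n)\le m(p)\le g(q)$, a contradiction.

In case (a), choose $y_n\in K(p_n)$ with $y_n\to y$ and put $\beta=\limsup g(y_n,\lambda_n)$. Since $g(p_n)\le g(y_n,\lambda_n)+\varepsilon_n$, we have $\alpha\le\beta$. Upper pseudocontinuity at $q$ gives $\beta<g(p)$. Thus $g(q)<\alpha<g(p)$, so $g(q)<g(p_k)<g(p)$ for some $k$. Applying pseudocontinuity at $q$ and at $p$ to the value $g(p_k)$ yields $\beta<g(p_k)<\alpha$, again a contradiction. □

**Remark 4.1** Together with Remark 3.3, this contains Theorems 4.1–4.5 of [2]. The comparison of $\alpha$ and $\beta$ in case (a) is a pointwise form of a result of Morgan and Scalzo [14, Proposition 2.3].

## 5 Problems with equilibrium constraints (EPEC) and (OPEC).

**Theorem 5.1** *Let* (H1) *and* (H2) *hold at every $\bar\lambda\in\Lambda$. For* (EPEC), *let $F(\cdot,w)$ be upper 0-level closed wrt* id *in $X\times\Lambda\times\{0\}$ for each $w\in G$. For* (OPEC), *let $g$ be lower pseudocontinuous in $X\times\Lambda$.*

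(i) *If $X$ is compact, each approximating sequence $\{(x_n,\lambda_n)\}$ with $\{\lambda_n\}$ convergent has a subsequence converging to a solution, and converges itself if the solution is unique. If $\Lambda$ is also compact, this holds for all approximating sequences.*

(ii) *If $X$ and $\Lambda$ are complete metric spaces and $\gamma(\Gamma(\zeta,\varepsilon))\to0$, respectively $\gamma(M(\zeta,\varepsilon))\to0$, as $(\zeta,\varepsilon)\to(0^+,0^+)$, then the problem is well-posed.*

*Proof.* Let an approximating sequence $\{z_n\}$ converge to $z$. Theorem 3.1(i), whose proof does not use solvability, gives $z\in G$. Fix $w\in G$. For (EPEC), $F(z_n,w)+\varepsilon_n\ge0$ gives $F(z,w)\ge0$. For (OPEC), $g(w)<g(z)$ would give $g(w)<\liminf g(z_n)\le g(w)$. This proves (L). Now (i) follows by extracting a convergent subsequence as in Theorem 3.1(ii), and (ii) follows from Remark 3.3. □

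**Example 5.1** (the condition on the parameters in (i) is needed). Let $X=\{0\}$, $\Lambda=R$, $K_1=K_2\equiv X$, and let $f$, $F$ and $g$ vanish identically. The points $(0,n)$ solve both problems but have no convergent subsequence.

**Remark 5.1** Theorems 5.1 and 6.1 of [2] do not assume $\Lambda$ compact, and the proof of the former begins by supposing that $\{\lambda_n\}$ converges. If that convergence is read as part of their definition of an approximating sequence, both theorems are contained in part (i). If it is not, Example 5.1 shows that they need an additional hypothesis, such as compactness of $\Lambda$.

Theorems 5.2, 5.3, 6.2 and 6.3 of [2] use approximating sequences as in our Definition 1.1. They follow from part (ii) and Remarks 2.1 and 3.3.

## References

[1] L. Q. Anh and D. V. Hien, *On well-posedness for parametric vector quasiequilibrium problems with moving cones*, Appl. Math., 61 (2016), pp. 651-668.

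[2] L. Q. Anh, P. Q. Khanh and D. T. M. Van, *Well-posedness without semicontinuity: from parametric quasiequilibria to optimization with equilibrium constraints*, manuscript.

[3] L. Q. Anh, P. Q. Khanh and D. T. M. Van, *Well-posedness without semicontinuity for parametric quasiequilibria and quasioptimization*, Comput. Math. Appl., 62 (2011), pp. 2045-2057.

[4] L. Q. Anh, P. Q. Khanh and D. T. M. Van, *Well-posedness under relaxed semicontinuity for bilevel equilibrium and optimization problems with equilibrium constraints*, J. Optim. Theory Appl., 153 (2012), pp. 42-59.

[5] L. Q. Anh, P. Q. Khanh, D. T. M. Van and J. C. Yao, *Well-posedness for vector quasiequilibria*, Taiwanese J. Math., 13 (2009), pp. 713-737.

[6] S. Dey, A. Gibali and S. Reich, *Levitin-Polyak well-posedness for split equilibrium problems*, arXiv:2208.07126.

[7] S. Dey, V. Vetrivel and H. K. Xu, *Well-posedness for the split equilibrium problem*, arXiv:2305.02696.

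[8] Y. P. Fang, R. Hu and N. J. Huang, *Well-posedness for equilibrium problems and for optimization problems with equilibrium constraints*, Comput. Math. Appl., 55 (2008), pp. 89-100.

[9] M. Furi and A. Vignoli, *About well-posed optimization problems for functionals in metric spaces*, J. Optim. Theory Appl., 5 (1970), pp. 225-229.

[10] J. Hadamard, *Sur les problèmes aux dérivées partielles et leur signification physique*, Princeton Univ. Bull., 13 (1902), pp. 49-52.

[11] K. Kuratowski, *Sur les espaces complets*, Fund. Math., 15 (1930), pp. 301-309.

[12] Q. Ma, S. Wang and C. Zhong, *Necessary and sufficient conditions for the existence of global attractors for semigroups and applications*, Indiana Univ. Math. J., 51 (2002), pp. 1541-1559.

[13] J. Morgan and V. Scalzo, *Pseudocontinuity in optimization and nonzero-sum games*, J. Optim. Theory Appl., 120 (2004), pp. 181-197.

[14] J. Morgan and V. Scalzo, *Discontinuous but well-posed optimization problems*, SIAM J. Optim., 17 (2006), pp. 861-870.

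[15] A. N. Tikhonov, *On the stability of the functional optimization problem*, USSR Comput. Math. Math. Phys., 6 (1966), pp. 28-33.

[16] T. Zolezzi, *Well-posedness criteria in optimization with application to the calculus of variations*, Nonlinear Anal., 25 (1995), pp. 437-453.
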